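# Row reads and the singular value gap: a staircase law for the row-aware randomized SVD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subsampled row-aware randomized SVD of Palitta and Portaro reads each row of a matrix $A\in\mathbb R^{m\times n}$ once. If the $k$ leading left singular vectors are incoherent, it finds their span to within an angle proportional to $\gamma^2$, where $\gamma=\sigma_{k+1}/\sigma_k$. We ask how small an angle a given number of row reads can buy. We allow any algorithm that reads $\rho m$ rows, adaptively and with repetitions, with a memory between nearly linear and quadratic in size. For incoherent matrices of bounded aspect ratio, small $\gamma$, and noninteger $\rho>1$, we prove that the optimal left and right angles are of order $\gamma^{2\lfloor\rho\rfloor}$ and $\gamma^{2\lfloor\rho\rfloor+1}$, with dimension-free constants. Thus $1.99$ passes improve on $1.01$ passes by at most a constant factor. Without incoherence, both exponents drop by exactly one. We also show that accuracy $\gamma^2$ cannot be maintained in a single pass over rank-one updates.

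**Key words.** Randomized SVD, row subsampling, pass efficiency, time–space lower bounds.

**AMS subject classifications.** 65F55, 68W20, 68Q17.

## 1. Introduction

Randomized methods for low-rank approximation owe much of their success to how seldom they touch the data. When a matrix resides in slow memory, fetching its rows can cost more than all the arithmetic, and algorithms are compared by the number of passes they make [2, 6, 15].

A striking example is the subsampled row-aware randomized SVD (Rsub-RSVD) of Palitta and Portaro [10]. It fetches a few random rows, builds a test matrix from them, and then sweeps through the remaining rows. This is still a single pass, yet its error bound contains one more factor $\gamma=\sigma_{k+1}/\sigma_k$ than that of the usual range finder. The gain relies on incoherence and on the freedom to choose which rows to fetch.

An algorithm could make much heavier use of this freedom. It could refine its test matrix after every row, choose each row in the light of the previous ones, revisit rows, or keep a compressed copy of the matrix. The goal of this paper is to determine how many factors of $\gamma$ can be gained in this way. With a budget of $\rho m$ row reads and $p=\lfloor\rho\rfloor\ge1$, the optimal exponents of $\gamma$ in the angle to the dominant singular subspaces are as follows.

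| Matrices | Left subspace | Right subspace |
|---|---|---|
| Incoherent | $2p$ | $2p+1$ |
| General | $2p-1$ | $2p$ |

The exponents are constant between consecutive integers and jump by two at each integer. In particular, Rsub-RSVD has the optimal exponent among all algorithms that make fewer than two passes, and no one-pass method can dispense with its incoherence assumption. Our main contribution is the lower bound, which places no restriction on the order of the reads or on the operations performed.

The paper is organized as follows. Section 2 recalls Rsub-RSVD, defines the model, and discusses related results. Sections 3 and 4 contain the upper and lower bounds. Section 5 combines them and treats rank-one updates, and Section 6 concludes. Appendix A lists standard facts, and Appendix B proves a technical lemma.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. We fix $\rho\ge1$ and a failure probability $\eta\in(0,1)$. The positive constants $c<1$, $C$ and $n_0$ depend only on $\rho$ and $\eta$ and may change from line to line. We assume $m\ge n\ge n_0$ and $1\le k\le\sqrt n$.

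## 2. Background material and related works

Write $A=U_1\Sigma_1V_1^T+U_2\Sigma_2V_2^T$, where $\Sigma_1$ holds the $k$ largest singular values. We measure errors by
$$\sin(U_1,Y)=\|(I-YY^\dagger)U_1\|,$$
and likewise for $V_1$. On $k$-dimensional subspaces this is a metric, and $\tan$ denotes the tangent of the same angle. If $\sigma_{k+1}\le\gamma\sigma_k$, the identity $\tan(V_1,X)=\|V_2^TX(V_1^TX)^{-1}\|$ and its left analogue give the classical estimates
$$\tan(U_1,AX)\le\gamma\tan(V_1,X),\qquad \tan(V_1,A^TY)\le\gamma\tan(U_1,Y).\tag{2.1}$$

Let $\mu(U_1)=\max_i\|e_i^TU_1\|^2\ge k/m$ be the coherence. For $0<\gamma\le 1/2$ we consider the classes
$$\mathcal A(\gamma)=\{A:\ \tfrac12\le\sigma_k\le\sigma_1\le3,\ \sigma_{k+1}\le\gamma\sigma_k\},$$
$$\mathcal A_{\rm inc}(\gamma)=\{A\in\mathcal A(\gamma):\ \mu(U_1)\le4k/m\}.$$

Rsub-RSVD [10, Section 4] samples $s$ rows $\widetilde A=E^TA$ and draws a Gaussian $\Omega\in\mathbb R^{s\times(k+\ell)}$. It then computes orthonormal bases $P$ of $\operatorname{Range}(\widetilde A^T\Omega)$ and $Q$ of $\operatorname{Range}(AP)$. Since $\operatorname{Range}(Q)=\operatorname{Range}(AA^TE\Omega)$, we have
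$$\sin(U_1,Q)\le\gamma^2\,\|U_2^TE\Omega\,(U_1^TE\Omega)^\dagger\|\tag{2.2}$$
whenever $U_1^TE\Omega$ has rank $k$. On $\mathcal A_{\rm inc}(\gamma)$, with $s$ of order $k\log(2k)$, the last factor is at most $C\sqrt{mk}$ with probability $1-\eta$, by Propositions A.1 and A.2. If the sample is kept in memory, exactly $m$ rows are read.

We compare this method with all algorithms of the following kind.

**Definition 2.1.** A *$(\rho,S)$-algorithm* has a state of $S$ bits and free access to a random seed. It makes $\lfloor\rho m\rfloor$ steps. In each step it chooses a row index as a function of its state, and then replaces the state by a function of the state and of that row of $A$. Its outputs $Q$ and $P$, with at most $cn$ columns each, are functions of the final state. All these functions are arbitrary Borel maps and may also depend on the step number, the seed, and $\gamma$.

The closest results concern $k=1$ and one pass in an order that the algorithm does not control. Price and Xun [11, Theorem 1.4] show that, in adversarial order, a right angle below $c\gamma^2$ requires $c\gamma^6n^2$ bits when $n$ is polynomially large in $1/\gamma$. Kacham and Woodruff [8, Theorem 1.2] obtain the same accuracy barrier in random order, with a memory bound of order $\gamma^2hn$ for matrices with $h$ heavy rows. One case of Theorem 4.5 gives this barrier with a memory bound that does not shrink with $\gamma$, even when the algorithm chooses the order.

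Bounds for several rounds are known when access to $A$ is linear, through matrix–vector products [13] or general linear measurements [7]. We are not aware of earlier work that determines the attainable accuracy under adaptive, repeated row reads.

Our proof borrows three general ideas. Grouping inputs by the time segments in which they are read comes from the theory of branching programs [1, 3]. Arguing one round at a time is standard in communication complexity [9]. The counting in Appendix B resembles sample compression [5].

## 3. Subsampled row-aware subspace iteration

One sweep through the rows $a_i^T$ of $A$ yields both $Y=AX$ and $A^TY=\sum_ia_i(a_i^TX)$; see [18]. Continuing Rsub-RSVD for $p$ such sweeps therefore gives the exponents $2p$ and $2p+1$, but with the dimension-dependent factor in (2.2). Any fixed additional fraction of a pass removes this factor. We spend it on power steps with row samples, a device also used in [8].

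**Algorithm 3.1.** Let $p=\lfloor\rho\rfloor$, $f=\rho-p$ and $J=\lceil\log_2n\rceil$.

1. Draw a standard Gaussian $\Omega\in\mathbb R^{n\times k}$ and set $X=\Omega$.
2. Form $A_1$ from $s_1=\lfloor fm/(2J)\rfloor$ uniformly sampled distinct rows. Set $X\leftarrow(A_1^TA_1)^JX$.
3. Form $A_2$ from $s_2=\lfloor fm/2\rfloor$ uniformly sampled distinct rows. Set $X\leftarrow A_2^TA_2X$.
4. Make $p$ sweeps, each computing $Y\leftarrow AX$ and $X\leftarrow A^TY$.
5. Return orthonormal bases $Q$ of $\operatorname{Range}(Y)$ and $P$ of $\operatorname{Range}(X)$.

The samples are reread when needed and are not stored. The number of reads is at most $\rho m$.

**Lemma 3.2.** *Let $A\in\mathcal A(\gamma)$, $\widetilde A=E^TA$, and $\sigma_k(E^TU_1)\ge\lambda>\gamma$. Let $\widetilde V$ hold the $k$ leading right singular vectors of $\widetilde A$. Then*
$$\sigma_{k+1}(\widetilde A)/\sigma_k(\widetilde A)\le\gamma/\lambda,\qquad\sin(V_1,\widetilde V)\le\gamma/\lambda.$$

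*Proof.* We have $\sigma_k(\widetilde A)\ge\sigma_k(\widetilde AV_1)\ge\lambda\sigma_k$ and $\sigma_{k+1}(\widetilde A)\le\|\widetilde AV_2\|\le\sigma_{k+1}$. Moreover, $\|\widetilde V^TV_2\|\le\|\widetilde AV_2\|/\sigma_k(\widetilde A)$. ∎

**Theorem 3.3 (Upper bounds).** *Algorithm 3.1 can be run with $Cmk(\log^2m+\log(1/\gamma))$ bits of memory so that each of the following holds with probability at least $1-\eta$.*

(i) *If $\rho$ is not an integer, $\gamma\le c/\sqrt{\log n}$ and $A\in\mathcal A_{\rm inc}(\gamma)$, then*
$$\sin(U_1,Q)\le C\gamma^{2p},\qquad\sin(V_1,P)\le C\gamma^{2p+1}.$$

(ii) *If $A\in\mathcal A(\gamma)$ and steps 2 and 3 are omitted, then*
$$\sin(U_1,Q)\le C\sqrt{nk}\,\gamma^{2p-1},\qquad\sin(V_1,P)\le C\sqrt{nk}\,\gamma^{2p}.$$

*Proof.* We first work in exact arithmetic. By Proposition A.1(a,b), the tangent of the angle between $\Omega$ and any fixed $k$-dimensional subspace is at most $C\sqrt{nk}$ with probability $1-\eta/2$. Part (ii) now follows from (2.1).

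For (i), put $\lambda_i=\sqrt{s_i/(2m)}$ and choose $c$ so that $\gamma/\lambda_i\le1/8$. By Proposition A.2, Lemma 3.2 applies to both samples except with probability $2ke^{-s_1/(32k)}\le\eta/2$. Let $\widetilde V^{(1)}$ and $\widetilde V^{(2)}$ be their leading right singular subspaces.

After step 2, (2.1) applied to $A_1$ gives $\sin(\widetilde V^{(1)},X)\le Cn\,64^{-J}\le1/8$. By the triangle inequality, $\sin(\widetilde V^{(2)},X)\le3/8$, so the corresponding tangent is at most one. After step 3,
$$\sin(V_1,X)\le\gamma/\lambda_2+(\gamma/\lambda_2)^2\le2\gamma/\lambda_2\le1/4 .$$
Thus $\tan(V_1,X)\le C\gamma$, and (2.1) proves (i).

It remains to account for rounding. Each of the $O(\log n)$ products multiplies the smallest singular value of the iterate by at least the $k$th singular value of the factor times the cosine of the current angle. On the events above this is at least $n^{-C}$. The final iterates therefore have smallest singular value at least $e^{-C\log^2n}$.

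All factors have norm at most $3$. Hence the stored numbers are at most $n^C$ in magnitude, and rounding them to multiples of $2^{-t}$ changes the final iterates by at most $m^C2^{-t}$. With $t=C(\log^2m+\log(1/\gamma))$, the sines change by at most $\gamma^{2p+1}$. ∎

## 4. Lower bounds for adaptive row reads

We cut a run into $p+1$ phases, each too short to read every row. Suppose the leading right singular vector is known to accuracy $\varepsilon$ at the end of a phase. The singular value equations then predict how an unread block of rows acts on it. A bounded memory can support such predictions only on a subspace of small dimension, determined before the phase begins. The vector must lie within about $\varepsilon/\gamma^2$ of that subspace. Repeating this argument takes us back to the first phase.

### 4.1. The test matrices

Let $\nu=n-k$ and $\delta=\gamma/6$. Let $G\in\mathbb R^{m\times\nu}$ and $\tilde g\in\mathbb R^\nu$ have independent $N(0,1/m)$ entries, and put $g=\tilde g/\|\tilde g\|$. Independently, let $i_*$ be uniform on $\{k+1,\dots,m\}$.

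Let $\Phi=[\phi_1,\dots,\phi_k]$ hold the first $k$ vectors of the orthonormal discrete cosine basis of $\mathbb R^m$. All entries of $\phi_1$ equal $m^{-1/2}$, and all entries of $\Phi$ are at most $\sqrt{2/m}$ in magnitude. We take
$$A=[F,B],\qquad B=M+\delta G,$$
with one of three choices:

- (I) $F=[2\phi_1,\phi_2,\dots,\phi_k]$ and $M=0$;
- (II) $F=[0,e_2,\dots,e_k]$ and $M=2e_{i_*}g^T$;
- (III) $F=[0,\phi_2,\dots,\phi_k]$ and $M=2\phi_1g^T$.

Let $(\sigma,u,v)$ be the leading singular triplet of $A$, and split $v=(x,z)\in\mathbb R^k\times\mathbb R^\nu$. Then
$$\sigma u=Fx+Bz,\qquad\sigma z=B^Tu.\tag{4.1}$$
The event $\mathcal G=\{\|G\|\le3,\ \|\tilde g\|\le3\}$ has probability at least $1-2e^{-m/2}$.

**Lemma 4.1.** *On $\mathcal G$ we have $A\in\mathcal A(\gamma)$ and $1\le\sigma\le3$. With a suitable sign and an absolute constant $C_0\ge1$, we also have $\|u-\phi_1\|\le C_0\delta$ in case* (I) *and $\|z-g\|\le C_0\delta$ in cases* (II) *and* (III).

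*In cases* (I) *and* (III)*, if $\gamma\le c/\sqrt{\log m}$, then $\mathcal G$ holds and $A\in\mathcal A_{\rm inc}(\gamma)$ with probability at least $1-3/m$.*

*Proof.* The matrix $[F,M]$ has rank $k$ and nonzero singular values $2,1,\dots,1$. On $\mathcal G$, the perturbation has norm at most $\gamma/2\le1/4$. Weyl's inequality and Proposition A.3 give the first assertions.

In cases (I) and (III),
$$\|(I-\Phi\Phi^T)U_1\|\le\|(I-\Phi\Phi^T)A\|/\sigma_k\le\gamma\quad\text{on }\mathcal G.$$
Multiply $A$ on the left by an independent Haar orthogonal map of $\operatorname{Range}(\Phi)^\perp$, extended by the identity on $\operatorname{Range}(\Phi)$. This preserves the law of $A$ and the event $\mathcal G$. By Proposition A.1(c) and a union bound, except with probability $1/m$, every row of $U_1$ then has norm at most
$$\sqrt{2k/m}+C\gamma\sqrt{(k+\log m)/m}\le2\sqrt{k/m}.\qquad∎$$

### 4.2. Unread blocks

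**Lemma 4.2.** *For every integer $q\ge1$ and every $\beta\in(0,1)$ there are an integer $N$ and $\kappa\in(0,1/8)$ such that the following holds for large $m$. Consider a sequence of reads divided into phases $0,\dots,q-1$, each of at most $(1-\beta)m$ reads. Cut each phase into $N$ segments of at most $2m/N$ reads. Then there are disjoint sets of rows $I_0,\dots,I_{q-1}$, each of size $\lceil\kappa m\rceil$ and avoiding one prescribed row, such that*

- *no row of $I_j$ is read in phase $j$;*
- *no segment reads rows from two different sets.*

*Proof.* Set $t=\lceil8q/\beta\rceil$, $N=\lceil16tq/\beta\rceil$ and $\kappa=\beta/(8q2^{qN})$. The *trace* of a row is the set of segments in which it is read. We construct the sets in order. Each will consist of rows with a common trace of size at most $t$.

To construct $I_j$, start from the at least $\beta m$ rows unread in phase $j$, and discard:

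- rows read more than $t$ times in total, at most $qm/t\le\beta m/8$;
- rows read in a segment that reads an earlier set, at most $2tqm/N\le\beta m/8$;
- rows of earlier sets and the prescribed row, at most $\beta m/2$.

At least $\beta m/4$ rows remain. They have at most $2^{qN}$ traces, so at least $2\kappa m\ge\lceil\kappa m\rceil$ of them share a trace. ∎

### 4.3. One phase

Let $H\in\mathbb R^{a\times\nu}$. Fix an integer $r\ge1$, a number $\theta\in(0,1/2]$, and a subspace $\mathcal B\subset\mathbb R^a$ of dimension at most $r$.

A *hint* is a pair $h=(\mathcal W,\mathcal Y)$ of subspaces of $\mathbb R^\nu$ and $\mathbb R^a$, each of dimension at most $3r$. For a subspace $\mathcal V\subset\mathbb R^\nu$, define
$$\mathcal Z=\mathcal V+\mathcal W+H^T(\mathcal B+H\mathcal V),$$
$$\operatorname{res}_L(\xi)=\operatorname{dist}(H\xi,\ \mathcal Y+\mathcal B+H\mathcal V),\qquad\operatorname{res}_R(\xi)=\operatorname{dist}(H^TH\xi,\ \mathcal Z).$$
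We say that $\mathcal V$ *absorbs $h$ on the left* if
$$\operatorname{res}_L(\xi)\ge\theta\|\xi\|\quad\text{for all }\xi\in\mathcal Z\cap\mathcal V^\perp,$$
and *on the right* if the same holds for $\operatorname{res}_R$. Informally, the hint predicts the action of $H$, or of $H^TH$, in no direction beyond $\mathcal V$. The next lemma is proved in Appendix B.

**Lemma 4.3 (Absorption).** *Let $H$ have independent $N(0,1/m)$ entries. Let $\Gamma$ be a random variable independent of $H$, and let $\Pi$ be a random variable with at most $2^L$ values. Suppose the random hint $h$ is conditionally independent of $H$ given $(\Gamma,\Pi)$.*

*Choose a side, $\tau\in(0,1)$, and $D\ge48r$, with $D\le a$ for the left side and $D\le\min\{a,\nu\}$ for the right side. Put*
$$\alpha=(2300\,\theta m^2/D^2)^{D/8}.$$
*Then there is a subspace $\mathcal V$ of dimension at most $r$, which is a function of $(H,\Gamma,\Pi)$ and of fresh independent randomness, such that*
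$$\mathbb P\big(\|H\|\le3\text{ and }\mathcal V\text{ does not absorb }h\big)\le\tau+2^L(11\alpha/\tau)^r.$$

Now let $I$ be a set of rows on which $M$ vanishes. Write
$$A(I,:)=[F_I,\delta H],\qquad A(I^c,:)=[F_o,B_o],\qquad \mathcal B=\operatorname{Range}(F_I).$$
The subscripts $I$ and $o$ also denote restrictions of vectors and subspaces of $\mathbb R^m$ to $I$ and $I^c$.

**Lemma 4.4.** *Assume that $\mathcal G$ holds, $k\le r$ and $72\delta^2\le\theta$.*

(a) *Let $\mathcal X\subset\mathbb R^\nu$ have dimension at most $r$. If $\mathcal V$ absorbs the hint*
$$\big(\mathcal X+B_o^TB_o\mathcal X+\operatorname{Range}(B_o^TF_o),\ \{0\}\big)$$
*on the right, then $\operatorname{dist}(z,\mathcal V)\le10\operatorname{dist}(z,\mathcal X)/(\theta\delta^2)$.*

(b) *Let $\mathcal Q\subset\mathbb R^m$ have dimension at most $r$. If $\mathcal V$ absorbs the hint $(B_o^T\mathcal Q_o,\mathcal Q_I)$ on the left, then $\operatorname{dist}(z,\mathcal V)\le14\operatorname{dist}(u,\mathcal Q)/(\theta\delta)$.*

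*Proof.* (a) Let $z'$ be the projection of $z$ onto $\mathcal X$ and put $\varepsilon=\|z-z'\|$. Let $\xi\in\mathcal Z\cap\mathcal V^\perp$ be the component of $z'$ orthogonal to $\mathcal V$. By (4.1),
$$(\sigma^2I-B^TB)z=B_o^TF_ox+\delta H^TF_Ix\in\mathcal Z.$$
Since $B^TB=B_o^TB_o+\delta^2H^TH$, we also have
$$(\sigma^2I-B^TB)z'\in-\delta^2H^TH\xi+\mathcal Z.$$
As $\|\sigma^2I-B^TB\|\le9$, it follows that $\delta^2\operatorname{res}_R(\xi)\le9\varepsilon$. Hence $\|\xi\|\le9\varepsilon/(\theta\delta^2)$. Finally, $\operatorname{dist}(z,\mathcal V)\le\varepsilon+\|\xi\|$.

(b) Put $\varepsilon=\operatorname{dist}(u,\mathcal Q)$ and let $w$ be the component of $z$ orthogonal to $\mathcal V$. The equation $\sigma u_I=F_Ix+\delta Hz$ gives $\operatorname{res}_L(w)\le3\varepsilon/\delta$. Substituting it into the second equation of (4.1) gives
$$z=\sigma^{-1}B_o^Tu_o+\sigma^{-2}\delta H^T(F_Ix+\delta Hz).$$
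Therefore $\operatorname{dist}(w,\mathcal Z)\le d$, where $d=\varepsilon+9\delta^2\|w\|$. The projection $\xi$ of $w$ onto $\mathcal Z$ is orthogonal to $\mathcal V$, because $\mathcal V\subset\mathcal Z$. Thus
$$\theta(\|w\|-d)\le\theta\|\xi\|\le\operatorname{res}_L(\xi)\le3\varepsilon/\delta+3d.$$
It follows that $\theta\|w\|\le7\varepsilon/\delta+36\delta^2\|w\|$. The last term is at most $\theta\|w\|/2$. ∎

### 4.4. The main bound

**Theorem 4.5 (Lower bounds).** *Let $b\ge m/n$, $S\le bn^2$ and $\gamma\le c^b$. The following hold for every $(\rho,S)$-algorithm, with $p=\lfloor\rho\rfloor$.*

(i) *If also $\gamma\le c/\sqrt{\log m}$, there is $A\in\mathcal A_{\rm inc}(\gamma)$ on which, with probability at least $1-\eta$,*
$$\sin(U_1,Q)\ge c^b\gamma^{2p},\qquad\sin(V_1,P)\ge c^b\gamma^{2p+1}.$$

(ii) *There is $A\in\mathcal A(\gamma)$ on which, with probability at least $p+1-\rho-\eta$,*
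$$\sin(U_1,Q)\ge c^b\gamma^{2p-1},\qquad\sin(V_1,P)\ge c^b\gamma^{2p}.$$

*If $\rho<2$, the bounds for $Q$ hold even for $S\le bmn$.*

*Proof.* We may assume $\eta<p+1-\rho$. We use the random matrix (I) for part (i) and (II) for part (ii). Fix the seed and $i_*$. The bounds for $P$ and $Q$ are treated separately.

*Step 1: phases and configurations.* Let phase $0$ consist of the first $\lfloor(\rho-p+\eta/2)m\rfloor$ reads. Divide the other reads as evenly as possible into phases $1,\dots,p$. With $\beta=\eta/(4p)$, every phase has at most $(1-\beta)m$ reads. Take $N$ and $\kappa$ from Lemma 4.2 with $q=p+1$, and fix the segments.

A *configuration* consists of disjoint sets $I_0,\dots,I_p$ of size $a=\lceil\kappa m\rceil$ avoiding $i_*$, together with an assignment of at most one of these sets to each segment. We require that $I_j$ be assigned to no segment of phase $j$. There are at most $(q+1)^{m+qN}\le e^{C_1m}$ configurations.

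A run *complies* with a configuration if no segment reads from a set that is not assigned to it and, in case (II), row $i_*$ is not read in phase $0$. By Lemma 4.2, every run complies with some configuration, except for the runs in case (II) that read $i_*$ in phase $0$.

Fix a configuration. Modify the algorithm so that it enters a permanent failure state instead of making a noncomplying read. This does not affect complying runs.

*Step 2: conditional independence.* Put $H_j=G(I_j,:)$. For $1\le j\le p+1$, let $\Pi_j$ list the states of the modified algorithm at the ends of all segments in phases $0,\dots,j-1$. It has at most $2^L$ values, where $L=qN(S+1)$. Let $\Gamma_1$ consist of the rows of $G$ outside all the sets, and put
$$\Gamma_j=(\Gamma_1,\tilde g)\quad(j\ge2),\qquad O_j=\big((H_i)_{i\ne j},\tilde g\big).$$

For fixed $\Gamma_j$, the event $\{\Pi_j=\pi\}$ is an intersection of conditions, one for each segment. Each says that the segment, started in the state prescribed by $\pi$, ends in the state prescribed by $\pi$. Each condition involves at most one block $H_i$, and for $j=1$ none involves $\tilde g$. The event is therefore a product set. Consequently,
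$$H_j\text{ and }O_j\text{ are conditionally independent given }(\Gamma_j,\Pi_j).\tag{4.2}$$
Since $H_j$ is not read in phase $j$,
$$(\Gamma_{j+1},\Pi_{j+1})\text{ is a function of }(\Gamma_j,\Pi_j,O_j).\tag{4.3}$$

*Step 3: parameters.* Set
$$r=\lfloor\kappa n/48\rfloor,\qquad D=\lceil\kappa n\rceil,\qquad\tau=e^{-(C_1+1)m},\qquad\theta=e^{-Kb}.$$
For the last assertion of the theorem only the left side of Lemma 4.3 is needed, and we take $D=a$ instead. In either case,
$$m/D\le b/\kappa,\qquad L\le CbnD,\qquad\log(1/\tau)\le CbD.$$
For a sufficiently large $K=K(\rho,\eta)$ we thus have $\alpha\le e^{-KbD/16}$ and
$$2^L(11\alpha/\tau)^r\le\tau,\qquad\big(2e\theta^2m/(\kappa n)\big)^{n/4}\le\tau.\tag{4.4}$$
Choose $c$ so small that the outputs have at most $r$ columns and $\gamma\le c^b$ implies $12C_0\delta\le\theta$. Then $72\delta^2\le\theta$ as well.

*Step 4: backward induction.* We construct subspaces $\mathcal V_p,\dots,\mathcal V_1$ by applying Lemma 4.3 to $(H_j,\Gamma_j,\Pi_j)$ and a hint from Lemma 4.4 with $I=I_j$.

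- For $j=p$ and the bound on $P$, use (a), with $\mathcal X$ the restriction of $\operatorname{Range}(P)$ to the last $\nu$ coordinates.
- For $j=p$ and the bound on $Q$, use (b), with $\mathcal Q=\operatorname{Range}(Q)$.
- For $j<p$, use (a), with $\mathcal X=\mathcal V_{j+1}$.

The outputs are functions of $\Pi_{p+1}$. The subspace $\mathcal V_{j+1}$ is a function of $(H_{j+1},\Gamma_{j+1},\Pi_{j+1})$ and fresh randomness. By (4.3), the hint at step $j$ is therefore a function of $(\Gamma_j,\Pi_j,O_j)$ and fresh randomness. So (4.2) gives the conditional independence required by Lemma 4.3.

On $\mathcal G$, outside an event of probability $2p\tau$, all $p$ hints are absorbed. Lemma 4.4 then gives, for $P$ and $Q$ respectively,
$$\operatorname{dist}(z,\mathcal V_1)\le\frac{(14/\theta)^p}{\delta^{2p}}\sin(V_1,P),\qquad\operatorname{dist}(z,\mathcal V_1)\le\frac{(14/\theta)^p}{\delta^{2p-1}}\sin(U_1,Q).\tag{4.5}$$

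*Step 5: the first phase.* The subspace $\mathcal V_1$ depends only on $\Gamma_1,H_1,\dots,H_p$ and fresh randomness. Condition on these variables. Then $\tilde g$ is Gaussian with covariance $I/m$. Through its dependence on $H_0$, the vector $G^T\phi_1$ is Gaussian with covariance $(a/m)I/m$, where $a/m\ge\kappa$.

Since $\dim\mathcal V_1^\perp\ge n/2$, Proposition A.1(d) and (4.4) show that each of these two vectors is at distance at least $\theta$ from $\mathcal V_1$, except with probability $\tau$. In case (I) we have $\sigma z=\delta G^Tu$, so Lemma 4.1 yields
$$\operatorname{dist}(z,\mathcal V_1)\ge\tfrac\delta3(\theta-3C_0\delta)\ge\theta\delta/6.$$
In case (II) it yields
$$\operatorname{dist}(z,\mathcal V_1)\ge\theta/3-C_0\delta\ge\theta/6.$$
Together with (4.5), these are the claimed inequalities, after decreasing $c$.

*Step 6: union bound.* Sum over all configurations and both outputs. The probability that $\mathcal G$ holds, the run complies with some configuration, and one of the inequalities fails is at most $2(2p+1)e^{-m}$. This remains true after averaging over the seed and $i_*$.

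In case (II), until row $i_*$ is read, the run coincides with the run on $[F,\delta G]$, which is independent of $i_*$. Hence $i_*$ is read in phase $0$ with probability at most $(\rho-p+\eta/2)m/(m-k)$.

Finally, condition on the event that $\mathcal G$ holds and $A$ lies in the required class. By Lemma 4.1 its probability is at least $1-3/m$. For $n\ge n_0$, the conditional probability of a violation is at most $\eta$ in case (I) and at most $\rho-p+\eta$ in case (II). Some fixed matrix in the class satisfies the same bound. ∎

The parameter $b$ also lets us count memory in words. Suppose an algorithm stores $\epsilon n^2$ words of $\log(1/\gamma)$ bits each, and let $\gamma\to0$ with $m$ and $n$ fixed. Taking $b=\epsilon\log(1/\gamma)$ gives $c^b=\gamma^{C\epsilon}$. For small $\epsilon$, such an algorithm can exceed the exponents of Section 1 by at most $C\epsilon$.

## 5. Applications

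### 5.1. The staircase law and the optimality of Rsub-RSVD

Theorems 3.3(i) and 4.5(i) match up to constants.

**Corollary 5.1 (Staircase law).** *Fix $b\ge1$ and a noninteger $\rho>1$. Suppose that $n\le m\le bn$, $\gamma\le c^b/\sqrt{\log m}$, and*
$$Cmk\big(\log^2m+\log(1/\gamma)\big)\le S\le bn^2.$$
*The smallest errors that a $(\rho,S)$-algorithm can guarantee on $\mathcal A_{\rm inc}(\gamma)$ with probability $9/10$ are*
$$\sin(U_1,Q)=\Theta\big(\gamma^{2\lfloor\rho\rfloor}\big),\qquad\sin(V_1,P)=\Theta\big(\gamma^{2\lfloor\rho\rfloor+1}\big),$$
*with constants depending only on $\rho$ and $b$.*

For $1\le\rho<2$, Theorem 4.5(i) shows that the exponent in (2.2) is optimal. For $\rho=1$, part (ii) shows that without incoherence the best exponent is one, which the ordinary range finder $A\Omega$ already attains.

By the last assertion of that theorem, both conclusions hold for memories of $\epsilon mn$ words, up to $C\epsilon$ in the exponent. They therefore cover tall matrices whose Gram matrix $A^TA$ fits in memory.

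### 5.2. Rank-one updates

In [10, Section 4.1], Rsub-RSVD is also proposed for a matrix that arrives as a sum of rank-one terms, each discarded after use. To model this, we change Definition 2.1 so that each step presents the next term of the sum.

**Theorem 5.2.** *Let $b\ge1$ and $\gamma\le c^b/\sqrt{\log m}$. For every such algorithm with $S\le bmn$, there is a list of at most $n$ rank-one matrices, with sum $A\in\mathcal A_{\rm inc}(\gamma)$, on which*
$$\sin(U_1,Q)\ge c^b\gamma$$
*with probability at least $1-\eta$.*

*Proof.* Use (III) and fix the seed. Present the nonzero columns of $[F,\delta G]$ one at a time, followed by $[0,2\phi_1g^T]$. Let $\Pi$ be the state before the last term. The hint $(\operatorname{span}(g),\operatorname{Range}(Q))$ is a function of $(\Pi,g)$, and $g$ is independent of $(G,\Pi)$.

Apply Lemma 4.3 on the left, with $\Gamma$ constant and
$$H=G,\quad D=m,\quad r=\lfloor n/48\rfloor,\quad\mathcal B=\operatorname{Range}(\Phi),\quad\tau=1/m,\quad\theta=e^{-Kb}.$$
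For large $K$ the failure probability is at most $2/m$. The resulting $\mathcal V$ is independent of $g$. By Proposition A.1(c), the component $\xi$ of $g$ orthogonal to $\mathcal V$ has norm at least $1/2$, except with probability $2e^{-cn}$.

By (4.1), $\sigma u\in\delta Gz+\mathcal B$. With $\|z-g\|\le C_0\delta$, we obtain on $\mathcal G$
$$\theta/2\le\operatorname{res}_L(\xi)\le3\sin(U_1,Q)/\delta+3C_0\delta.$$
Choose $c$ so that $12C_0\delta\le\theta$. Then $\sin(U_1,Q)\ge\theta\delta/12$. Lemma 4.1 and averaging give a fixed input, as before. ∎

Comparison with (2.2) shows that, as $\gamma\to0$, the Rsub-RSVD subspace cannot be maintained under rank-one updates with a small fraction of $mn$ words.

The obstruction is visible in the update formulas of [10]. After the update $A\mapsto A+xy^T$, the row sketch generally acquires a component along $(I-PP^T)y$. Those formulas enlarge $P$ by a vector drawn before $y$ is known, so they miss this direction. A correct update needs $A(I-PP^T)y$, which requires the discarded matrix. The single-pass property for row access established in [10] is unaffected.

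## 6. Conclusions

We have determined the optimal power of the singular value gap for every fixed budget of at least one pass of adaptive row reads. Each complete pass contributes two powers. Row subsampling contributes one more when the leading left subspace is incoherent, and an incomplete pass contributes nothing further.

The constants in the lower bounds are very small, and in Theorem 4.5 they deteriorate exponentially with $m/n$. The results therefore identify rates and do not exclude useful constant-factor gains. The sharp dependence on $m/n$, the factor $\sqrt{nk}$ in Theorem 3.3(ii), and the corresponding problem for reads of individual entries remain open.

## Appendix A

We collect the standard results used above.

**Proposition A.1.**

(a) *An $i\times j$ standard Gaussian matrix has norm at most $\sqrt i+\sqrt j+t$, except with probability $e^{-t^2/2}$* [6, Propositions 10.1 and 10.3].

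(b) *A $k\times k$ standard Gaussian matrix $\Omega$ satisfies $\mathbb P(\|\Omega^{-1}\|\ge t)\le2.35\sqrt k/t$* [12].

(c) *The projection of a uniform unit vector of $\mathbb R^d$ onto a fixed $j$-dimensional subspace has norm at most $\sqrt{j/d}+t$, except with probability $2e^{-cdt^2}$* [16, Chapter 5].

(d) *If $y$ is Gaussian in dimension $j\ge D/2$, with any mean and covariance $I/m$, then*
$$\mathbb P(\|y\|\le t)\le(2emt^2/D)^{D/4}.$$

For (d), multiply the maximal density $(m/2\pi)^{j/2}$ by the volume bound $(2\pi et^2/j)^{j/2}$. The claim is trivial when its right-hand side exceeds one.

**Proposition A.2** ([14, Theorem 2.2]). *If $E^T$ selects $s$ rows uniformly without replacement, then*
$$\mathbb P\big(\sigma_k(E^TU_1)^2\le s/(2m)\big)\le k\,e^{-s/(8m\mu(U_1))}.$$

**Proposition A.3** (a case of [17]). *Suppose $\sigma_1(A_0)=2$, $\sigma_2(A_0)\le1$ and $\|\Delta\|\le1/4$. With a suitable common sign, the leading left and right singular vectors of $A_0+\Delta$ differ from those of $A_0$ by at most an absolute constant times $\|\Delta\|$.*

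## Appendix B

*Proof of Lemma 4.3.* Write $\operatorname{res}$ for the residual on the chosen side. If $\dim\mathcal V\le r$, then $\dim\mathcal Z\le6r$. For each subspace of dimension at most $6r$, choose measurably an ordered $(\theta/9)$-net of its unit sphere with at most $(19/\theta)^{6r}$ points.

Given a sequence of hints, run the following greedy procedure from $\mathcal V=\{0\}$. For each hint in turn, if $\dim\mathcal V<r$ and some net point $\xi$ of $\mathcal Z\cap\mathcal V^\perp$ has $\operatorname{res}(\xi)\le2\theta$, add the first such point to $\mathcal V$.

When $\|H\|\le3$, the residual is $9$-Lipschitz. A hint that is not absorbed then causes an addition, unless the dimension has already reached $r$.

*Claim. For $r$ deterministic hints, the probability that all of them cause additions is at most $(2\alpha)^r$.*

Fix in advance the position in the net to be used at each step. There are at most $(19/\theta)^{6r^2}$ choices. Follow these positions regardless of the residuals, stopping if a position does not exist.

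Before each step, reveal the restriction of $H$ to $\mathcal V$ and the restriction of $H^T$ to $\mathcal S=\mathcal B+H\mathcal V$. These data determine $\mathcal Z$, the next vector $\xi$, and the residuals of all earlier steps. Conditionally on them, the compression of $H$ from $\mathcal V^\perp$ to $\mathcal S^\perp$ has independent $N(0,1/m)$ entries. This follows by induction from rotational invariance, since each new product with $H$ or $H^T$ is taken with a vector determined by the earlier products.

Let $y$ be the projection of $H\xi$ onto $\mathcal S^\perp$, and put $t=\sqrt{2\theta}\ge2\theta$.

On the left side, the residual is the norm of the projection of $y$ onto $(\mathcal S+\mathcal Y)^\perp$. This space has dimension at least $a-5r\ge D/2$.

On the right side, $H^TH\xi\in H^Ty+\mathcal Z$. Hence the residual equals $\|y\|\,\|y'\|$, where $y'$ is the projection of $H^Ty/\|y\|$ onto $\mathcal Z^\perp$. Since $\mathcal Z$ contains $\mathcal V$ and $\xi$, the vector $y'$ is, conditionally on $y$, Gaussian with covariance $I/m$ in dimension at least $\nu-6r\ge D/2$. A residual of at most $2\theta$ forces $\|y\|\le t$ or $\|y'\|\le t$.

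On either side, Proposition A.1(d) bounds the conditional probability of $\operatorname{res}(\xi)\le2\theta$ by $2(4e\theta m/D)^{D/4}$. Since $6r\le D/8$,
$$(19/\theta)^{6r}\cdot2(4e\theta m/D)^{D/4}\le2\alpha.$$
Multiplying over the steps and summing over the positions proves the claim.

Now put $T=r\lceil1/\tau\rceil$. Using fresh independent variables $\omega_i$, draw copies
$$h_i=\psi(\Gamma,\Pi,\omega_i),\qquad i=1,\dots,T,$$
from the conditional law of $h$ given $(\Gamma,\Pi)$. Run the procedure on them. Choose $j$ uniformly and independently from $\{1,\dots,T\}$, and let $\mathcal V$ be the subspace just before step $j$.

By conditional independence, $(H,\mathcal V,h)$ has the same law as $(H,\mathcal V,h_j)$. The probability in the lemma is therefore at most
$$\mathbb P(\text{step }j\text{ makes an addition})+\mathbb P(\text{the procedure makes }r\text{ additions}).$$
The first term is at most $r/T\le\tau$.

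For the second term, take a union bound over the value $\pi$ of $\Pi$ and over the $r$ steps at which additions occur. Deleting the other steps does not change the procedure. For each fixed $\pi$, the hints $\psi(\Gamma,\pi,\omega_i)$ are independent of $H$, so the claim applies to them. The second term is thus at most
$$2^L\binom Tr(2\alpha)^r\le2^L(4e\alpha/\tau)^r\le2^L(11\alpha/\tau)^r.\qquad∎$$
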